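\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Prob}{\mathsf{Prob}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\rt}{^{\mathsf T}}
\newcommand{\irt}{^{-\mathsf T}}
\newcommand{\cc}{\boldsymbol c}
\newcommand{\mm}{\boldsymbol m}
\newcommand{\cd}{\boldsymbol c_{\mathsf{det}}}
\newcommand{\PP}{\mathscr P}
\newcommand{\eps}{\varepsilon}

\title{\bf Extremal sparsity patterns for componentwise condition numbers of Gaussian matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\footnotesize {\bf Abstract.\quad}
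Consider almost surely invertible $n\times n$ matrices with independent standard Gaussian entries in at most $s$ prescribed positions, $2n\le s\le n^2$, and zeros elsewhere. We find, up to an additive constant, the largest possible expected logarithm of the componentwise condition numbers for the determinant, the inverse, and linear systems with Gaussian right-hand side. We do the same for the mixed condition numbers in the Euclidean and Frobenius norms. For componentwise inversion the answer is $\ln(n^2\sqrt{ns})$. In particular, $2n$ nonzero entries suffice to produce a condition number of order $n^3$.}
\end{quote}

\section{Introduction}

Prescribing zeros in a random matrix can ruin its normwise condition. Viswanath and Trefethen~\cite{VT} showed that for a Gaussian triangular matrix of order $n$ the normwise condition number is $2^{n+o(n)}$. The mixed and componentwise condition numbers~\cite{Skeel,GK} behave differently, as Cheung and Cucker~\cite{CC} discovered:
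\begin{quote}
{\sl No pattern of zeros makes an invertible Gaussian matrix more than polynomially sensitive, on the logarithmic average, to relative perturbations of its entries.}
\end{quote}
Their estimates depend only on $n$ and on the number $s$ of random entries. They are presented in~\cite[Ch.~3]{BC} and were extended to smoothed analysis, with the same powers of $n$ and $s$, in~\cite{CCs}. We know of no better estimates for general patterns, and of no matching lower bounds. Cheung and Cucker observed that experiments with triangular matrices give smaller values than their theorem, and pointed to a union bound over the $n^2$ entries of the inverse as a likely cause.

In this paper we find the best estimates that can be given in terms of $n$ and $s$. Let $2n\le s\le n^2$. For each condition number $X$ in the table below we prove that
\begin{equation}\label{eq:main}
 \max_{S}\ \E(\ln X)=\ln \Phi(n,s)+O(1).
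\end{equation}
The maximum is over all patterns $S$ that have at most $s$ positions and support an invertible matrix. The term $O(1)$ is bounded by an absolute constant, $b$ is standard Gaussian, and mixed condition numbers refer to the Euclidean and Frobenius norms.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llcc}
 problem & $X$ & bound in~\cite{CC} & $\Phi(n,s)$\\ \hline
 determinant & $\cd(A)$ & $s^2$ & $\sqrt{ns}\,\ln(en^2/s)$\\
 inverse, componentwise & $\cc^\dagger(A)$ & $n^2s^2$ & $n^2\sqrt{ns}$\\
 $Ax=b$, componentwise & $\cc(A,b)$ & $ns^2$ & $n\sqrt{ns}$\\
 inverse, mixed & $\mm^\dagger(A)$ & $n^2s^2$ & $\sqrt{ns}\,\ln(en^2/s)$\\
 $Ax=b$, mixed & $\mm(A,b)$ & $ns^2$ & $\sqrt{ns}\,\ln(en^2/s)$
\end{tabular}
\end{center}
For $\cc^\dagger(A)$ and $\cc(A,b)$, and $n$ above an absolute constant, we also find the largest tail probability at every threshold, up to a constant factor. For general patterns, then, the loss in~\cite{CC} can be located exactly:
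\begin{quote}
{\sl The union bound over the components of the output is sharp for componentwise condition numbers and unnecessary for mixed ones. The factor $s^2$ should be $\sqrt{ns}$, with one logarithm for the determinant and the mixed condition numbers.}
\end{quote}

The main work is the lower bound for $\cc^\dagger(A)$ and $\cc(A,b)$ when $s$ is small. For $s=2n$ we use an entry of an inverse that has condition number of order $n$ and yet has size of order one, so that it can cancel against other quantities. The obvious candidates fail. A product of $n$ Gaussians is sensitive enough, but its logarithm fluctuates by $\sqrt n$. A dense block with $n$ entries gives a condition number of order $n^{3/4}$ only. We obtain both properties by placing dense blocks on the edges of a binary tree and letting their sizes grow slowly with the height (Proposition~\ref{prop:core}).

This shape is that of Leiserson's fat-trees~\cite{Leiserson}. We analyze it by using orthogonal invariance to reduce a Gaussian recursion to products of chi variables. That device is well known for recursions along a line: see Newman~\cite{Newman}, Viswanath and Trefethen~\cite{VT}, and Shapiro's study of chiral block band matrices~\cite{Shapiro}.

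\section{Preliminaries}

A {\em pattern} is a set $S\subseteq[n]^2$. Its random matrix $A$ has independent $N(0,1)$ entries on $S$ and zeros elsewhere. The pattern is {\em admissible} if $A$ is almost surely invertible. We write $\Gamma=(\gamma_{k\ell})=A^{-1}$ and $x=\Gamma b$, with $b\sim N(0,\Id_n)$ independent of $A$. Throughout, $s$ is a real number with $2n\le s\le n^2$, the set of admissible patterns with $|S|\le s$ is $\PP(n,s)$, and
$$
 \nu=\sqrt{ns},\qquad \Lambda=\ln(en^2/s).
$$
An admissible pattern of order at most $n$ with at most $s/2$ positions becomes a member of $\PP(n,s)$ when a diagonal matrix is added as a direct summand. We call this {\em padding}.

Norms are Euclidean for vectors and Frobenius for matrices. The letters $c,C$ denote positive absolute constants that may change at each occurrence, $\asymp$ is equality up to such factors, and $n_0$ is a sufficiently large absolute constant.

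\begin{definition}
Let $F\not\equiv0$ be a rational function of the random entries $a_e$ of $(A,b)$, with values in a Euclidean space. We put
$$
 w(F)=\sum_e\frac{|a_e|\,\|\partial_eF\|}{\|F\|},\qquad
 \mm(F)=\max_{|\eps_e|\le1}\frac{\|\sum_e\eps_ea_e\partial_eF\|}{\|F\|}.
$$
If $F\equiv0$ we put $w(F)=0$.
\end{definition}

Almost surely, the condition numbers of~\cite{CC} are
$$
 \cd(A)=w(\det A),\quad \cc^\dagger(A)=\max_{k,\ell}w(\gamma_{k\ell}),\quad
 \cc(A,b)=\max_kw(x_k),
$$
together with $\mm^\dagger(A)=\mm(\Gamma)$ and $\mm(A,b)=\mm(x)$. The perturbation $A\mapsto(1+\delta)A$ shows that all five are at least $1$. For a scalar function $f\not\equiv 0$ and a coordinate $F_k$ of $F$,
\begin{equation}\label{eq:w}
 w(F/f)\le w(F)+w(f),\qquad
 \frac{|F_k|}{\|F\|}\,w(F_k)\le\mm(F)\le w(F).
\end{equation}
On products of scalar functions of disjoint sets of variables, $w$ is additive. We also use the formulas
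$$
 \frac{\partial\gamma_{k\ell}}{\partial a_{ij}}=-\gamma_{ki}\gamma_{j\ell},\qquad
 \frac{\partial x_k}{\partial a_{ij}}=-\gamma_{ki}x_j .
$$
Integrating the tail, as in~\cite{CC}, gives
\begin{equation}\label{eq:int}
 \Prob\{X\ge t\}\le t_0/t\ \text{ for all }t>0\quad\Longrightarrow\quad
 \E(\ln X)\le\ln t_0+1 .
\end{equation}

Let $\chi_k$ denote the norm of a standard Gaussian vector in $\R^k$. When we describe a distribution by a product or quotient, its factors are independent. With $\psi$ the digamma function, $\ln\chi_k$ has mean $\lambda(k)=\frac12(\ln2+\psi(k/2))$ and variance $\frac14\psi'(k/2)$. In particular $\lambda(k+2)-\lambda(k)=1/k$, and
\begin{equation}\label{eq:chi}
 \lambda(k)=\tfrac12\ln k+O(1),\quad
 0<\lambda(k+1)-\lambda(k)\le\frac1k,\quad
 \Var(\ln\chi_k)\le\frac2k .
\end{equation}

\begin{definition}
For a positive random variable $X$ and a number $\tau>0$, we write $X\approx\tau$ if $\E\ln^2(X/\tau)\le C$. We write $X\succeq\tau$ if $X\ge X'$ for some $X'\approx\tau$.
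\end{definition}

A bounded number of relations $\approx$ can be multiplied or divided, with no independence assumption. By Chebyshev's inequality, $X\approx\tau$ implies $c\tau\le X\le C\tau$ with any prescribed probability less than one. By~\eqref{eq:chi}, $\chi_k\approx\sqrt k$. Hence, if a nonzero random vector $z\in\R^k$ is {\em isotropic}, meaning that its law is orthogonally invariant, then $|z_i|/\|z\|\approx k^{-1/2}$. Finally,
\begin{equation}\label{eq:amgm}
 X_1,\dots,X_N\approx\tau\ \text{ (with one constant)}\quad\Longrightarrow\quad
 X_1+\dots+X_N\succeq N\tau .
\end{equation}
Indeed, the sum is at least $N$ times the geometric mean, and the geometric mean is $\approx\tau$ by the triangle inequality in $L^2$.

The following fact is classical.

\begin{lemma}\label{lem:polar}
Let $K$ be a standard Gaussian $N\times k$ matrix, $k<N$. Put $M=(K\rt K)^{1/2}$ and $Q=KM^{-1}$. Then $Q$ and $M$ are independent and the range of $Q$ is uniformly distributed. If $g\sim N(0,\Id_k)$ is independent of $M$, then $M^{-1}g$ is distributed as $g/\chi_{N-k+1}$.
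\end{lemma}

\begin{proof}
For every orthogonal $O$, the pair $(OQ,M)$ has the law of $(Q,M)$. This gives the first assertion. The law of $M$ is invariant under orthogonal conjugation. So $M^{-1}g$ is isotropic and, given $g$, the ratio $\|g\|/\|M^{-1}g\|$ has the law of $1/\|M^{-1}e_1\|$. The latter is the distance from the first column of $K$ to the span of the other columns, which is a $\chi_{N-k+1}$ variable.
\end{proof}

\section{Determinant Computation}

We begin with the determinant, on which all the upper bounds rest.

\begin{theorem}\label{th:det}
{\rm(i)} For all $S\in\PP(n,s)$ and $t>0$,
$$
 \Prob\{\cd(A)\ge t\}\le C\,\frac{\nu\Lambda}{t}.
$$
If $t\ge\nu\ln^2(en)$, the factor $\Lambda$ can be omitted.

{\rm(ii)} For $n\ge n_0$ there is $S\in\PP(n,s)$ with $\E(\ln\cd(A))\ge\ln(\nu\Lambda)-C$ and $\Prob\{\cd(A)\ge t\}\ge c\min\{1,\nu/t\}$ for all $t>0$.
\end{theorem}

Lower bounds of the form~\eqref{eq:main} are trivial for $n<n_0$, since the condition numbers are at least $1$. Thus~\eqref{eq:int} gives the following.

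\begin{corollary}\label{cor:det}
$\displaystyle\max_{S\in\PP(n,s)}\E(\ln\cd(A))=\ln(\nu\Lambda)+O(1)$.\qed
\end{corollary}

In~\cite{CC} the terms of $w(\det A)$ are estimated one at a time. We estimate a whole row or column at once.

\begin{lemma}\label{lem:line}
Let $q_0,\dots,q_k$ be vectors in a Euclidean space, with $q_1,\dots,q_k$ not all zero, and let $g\sim N(0,\Id_k)$. For $t>0$,
$$
 \Prob\Big\{\sum_{j=1}^kg_j^2\|q_j\|^2\ge t^2\Big\|q_0+\sum_{j=1}^kg_jq_j\Big\|^2\Big\}\le\frac2t .
$$
\end{lemma}

\begin{proof}
Scale so that $\sum_{j\ge1}\|q_j\|^2=1$, and put $\sigma_j=(1-\|q_j\|^2/2)^{-1/2}$. Then $\sigma_j\ge1$ and $\prod\sigma_j\le\sqrt2$. The probability is at most
$$
 \E\, e^{\frac14\sum g_j^2\|q_j\|^2-\frac{t^2}4\|q_0+\sum g_jq_j\|^2}
 =\Big(\prod\sigma_j\Big)\,\E\, e^{-\frac{t^2}4\|q_0+\sum\sigma_jg_jq_j\|^2}.
$$
The last expectation is at most $\det(\Id+t^2V/2)^{-1/2}$, where $V$ is the covariance of $\sum\sigma_jg_jq_j$. Since $V$ has trace at least $1$, this is at most $\sqrt2/t$.
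\end{proof}

In the next two propositions we regard $b$ as an extra column of $A$. If row $i$ of $[A\ b]$ has $d_i$ random entries, then $\sum d_i\le2s$, and so $\sum\sqrt{d_i}\le\sqrt2\,\nu$. Adding up the rows by the usual truncation argument for variables with tails $1/t$ (cf.~\cite{SW}) would cost a factor $\ln n$. Using the columns as well reduces it to $\Lambda$.

\begin{proposition}\label{prop:vec}
Let $F\not\equiv0$ be a vector whose coordinates are, up to sign, minors of $[A\ b]$. Then $\Prob\{w(F)\ge t\}\le C\nu\Lambda/t$ for all $t>0$.
\end{proposition}

\begin{proof}
Suppose that $p=\Prob\{w(F)\ge t\}$ is positive, and let $\E'$ denote expectation conditional on this event. Consider the array
$$
 w_{ij}=p\,|a_{ij}|\,\|\partial_{ij}F\|/\|F\|.
$$
For a {\em line} $L$, that is, a row or a column, let $r_L$ be the norm of that line of the array. The map $F$ is affine in the entries of each line. By Lemma~\ref{lem:line}, $\Prob\{r_L\ge z\}\le2p/z$, so the conditional probability of $r_L\ge z$ is at most $2/z$. Hence
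$$
 \E'\big(r_L\one\{r_L\le2^k\}\big)\le3k\qquad(k\ge1).
$$

Let $k_0=\lceil\log_2(2n^2/s)\rceil\asymp\Lambda$. The {\em level} of $(i,j)$ is the least integer $k\ge k_0$ such that both lines through $(i,j)$ have norm at most $2^k$. Let $W_k$ be the sum of the $w_{ij}$ of level $k$. The Cauchy--Schwarz inequality in each row gives
$$
 \E'W_{k_0}\le3k_0\sum_i\sqrt{d_i}\le C\nu\Lambda .
$$
For $k>k_0$, let $Z_k$ be the number of lines of norm greater than $2^{k-1}$, and let $Y_k=\sum_Lr_L\one\{r_L\le2^k\}$. A position of level $k$ is the crossing of one of these $Z_k$ lines with a line of norm at most $2^k$. Applying Cauchy--Schwarz in the latter lines gives $W_k\le\sqrt{Z_k}\,Y_k$. We have $\E'Z_k\le Cn2^{-k}$ and $\E'Y_k\le Cnk$, so by H\"older's inequality
$$
 \E'\sqrt{W_k}\le(\E'Z_k)^{1/4}(\E'Y_k)^{1/2}\le Cn^{3/4}k^{1/2}2^{-k/4}.
$$
Since $n^{3/4}2^{-k_0/4}\le\sqrt\nu$, we conclude that
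$\sqrt{pt}\le\sum_{k\ge k_0}\E'\sqrt{W_k}\le C\sqrt{\nu\Lambda}$.
\end{proof}

Far enough in the tail the logarithm disappears. This is why it is absent from the results for $\cc^\dagger(A)$ and $\cc(A,b)$.

\begin{proposition}\label{prop:far}
For every minor $f$ of $[A\ b]$ and all $t>0$,
$$
 \Prob\{w(f)\ge t\}\le C\,\frac\nu t\Big(1+\frac{\nu\ln^2(en)}t\Big).
$$
\end{proposition}

\begin{proof}
We may assume $f\not\equiv0$ and, since $\nu\ge n$, that $t\ge4n$. Put $W=w(f)$ and $p(t)=\Prob\{W\ge t\}$. Write $W=\sum_iX_i$, where $i$ runs over the rows of the minor and $X_i$ collects the terms from row $i$.

Fix $i$ and condition on the other rows. Let $a\in\R^{d_i}$ be the vector of random entries in row $i$. Almost surely $f$ is a nonzero multiple of $a\rt u$, for a unit vector $u$ determined by the other rows. Write $a=a'+\xi u$, where $a'\perp u$ and $\xi\sim N(0,1)$ is independent of $a'$. Every product $a_e\partial_ef$, whether or not $e$ is in row $i$, is a linear form in $a$. Thus $W=\mathcal N(a)/|\xi|$ for a seminorm $\mathcal N$ determined by the other rows. Also $X_i=\sum_j|a_ju_j|/|\xi|$. Put
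$$
 U_i=\mathcal N(u),\qquad V_i=\sum_j|a'_ju_j|,\qquad Z_i=V_i/|\xi| .
$$
The conditional mean of $V_i$ is at most $\sum_j|u_j|\le\sqrt{d_i}$, and
\begin{equation}\label{eq:semi}
 |X_i-Z_i|\le1,\qquad \big|\,W-\mathcal N(a')/|\xi|\,\big|\le U_i .
\end{equation}
At least one of $\mathcal N(\xi u\pm a')$ is at least $|\xi|U_i$. By the symmetry of $a'$, the event $W\ge U_i$ has conditional probability at least $1/2$. Therefore, unconditionally,
\begin{equation}\label{eq:U}
 \Prob\{U_i\ge t/2\}\le2p(t/2).
\end{equation}

Let $\mathcal E=\{t\le W<2t\}$. On $\mathcal E$ we have $\sum Z_i\ge t-n\ge3t/4$, and every $Z_i$ is at most $3t$. The $Z_i$ smaller than $t/(4n)$ add up to at most $t/4$. Hence
$$
 \frac t2\,\Prob(\mathcal E)\le\sum_i\E\big(Z_i\,\one_{\mathcal E}\,\one\{t/(4n)\le Z_i\le3t\}\big).
$$
In the $i$th term integrate first over $\xi$, using
$$
 \E\big(|\xi|^{-1}\one\{\alpha\le|\xi|\le\beta\}\big)\le\ln(\beta/\alpha)\qquad(0<\alpha<\beta).
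$$
The result is always at most $V_i\ln(12n)$. If $U_i<t/2$, then by~\eqref{eq:semi} the event $\mathcal E$ forces $t/2\le\mathcal N(a')/|\xi|\le5t/2$, and the result is at most $V_i\ln5$. Now integrate over $a'$, and then over the other rows. By~\eqref{eq:U},
$$
 \Prob\{t\le W<2t\}\le\frac{C\nu}t\big(1+p(t/2)\ln(12n)\big).
$$
Summing over $t,2t,4t,\dots$ gives the same bound for $p(t)$, with twice the constant. Finally, $p(t/2)\le C\nu\ln(en)/t$ by Proposition~\ref{prop:vec}.
\end{proof}

The lower bound uses independent dense blocks.

\begin{lemma}\label{lem:dense}
Let $d\ge2$, let $G\in\R^{d\times d}$ and $u,v\in\R^d$ be independent and standard Gaussian, and put $\varphi=u\rt G^{-1}v$. Then $w(\det G)\succeq d^{3/2}$, $w(\varphi)\succeq d^{3/2}$, and
$$
 \Prob\{w(\varphi)\ge t\}\ge c\min\{1,d^{3/2}/t\}\qquad(t>0).
$$
\end{lemma}

\begin{proof}
For a fixed unit vector $e$, the vector $G^{-1}e$ is isotropic with norm distributed as $1/\chi_1$. So, in absolute value, the entries of $G^{-1}$ are $\approx d^{-1/2}$ and those of $G^{-1}v$ and $G\irt u$ are $\approx1$. Moreover,
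\begin{equation}\label{eq:phi}
 |\varphi|\ \text{ is distributed as }\ \chi_d\chi_1/\chi_1' .
\end{equation}
Each of the $d^2$ terms that $G$ contributes to $w(\det G)$ or to $w(\varphi)$ is therefore $\approx d^{-1/2}$. The first two assertions follow from~\eqref{eq:amgm}.

Let $\hat x=G^{-1}v/\|G^{-1}v\|$. Write $u=p+\xi\hat x$, where $p\perp\hat x$ and $\xi\sim N(0,1)$ is independent of $(G,v,p)$. The vector $y=G\irt p$ is isotropic and orthogonal to $v$. Let the columns of $O$ be an orthonormal basis of $v^\perp$, and write $y=O\zeta$. Given $v$, the matrix $K=G\rt O$ is standard Gaussian of size $d\times(d-1)$. Its range is $\hat x^\perp$, the vector $p$ is standard Gaussian in this range, and $K\zeta=p$. By Lemma~\ref{lem:polar}, $\|y\|$ is distributed as $\chi_{d-1}/\chi_2$. Thus $|y_i|\approx1$ and, by~\eqref{eq:amgm},
$$
 D:=\sum_{i,j}|y_ig_{ij}\hat x_j|\succeq d^{3/2}.
$$
Now $|\xi|\,w(\varphi)\ge\sum_{i,j}|(y+\xi G\irt\hat x)_i\,g_{ij}\hat x_j|$. The right side is convex in $\xi$ and equals $D$ at $0$, so it is at least $D$ on one of the two half-lines. Consequently
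$$
 \Prob\{w(\varphi)\ge t\}\ge\tfrac12\,\Prob\{D\ge cd^{3/2}\}\;\Prob\{|\xi|\le cd^{3/2}/t\},
$$
which gives the last assertion.
\end{proof}

\begin{lemma}\label{lem:sum}
Let $X_1,\dots,X_q$ be independent copies of a variable $X\succeq1$ with $\Prob\{X\ge t\}\ge c\min\{1,1/t\}$ for all $t>0$. Their sum $Y$ satisfies
$$
 \Prob\{Y\ge t\}\ge c\min\{1,q/t\},\qquad \E(\ln Y)\ge\ln(q\ln(eq))-C .
$$
\end{lemma}

\begin{proof}
The first bound already holds for $\max X_r$. For the second, let $\mu=\E\min\{X,\sqrt q\}$, so that $c\ln(eq)\le\mu\le\sqrt q$. The truncated variable has variance at most $\mu\sqrt q$. By Chebyshev's inequality, $\Prob\{Y<q\mu/2\}\le C/\sqrt q$. The positive part of $\ln Y$ therefore has mean at least $\ln(q\mu/2)-C$. The negative part has bounded mean, because $Y\ge X_1\succeq1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:det}]
Part (i) follows from Propositions~\ref{prop:vec} and~\ref{prop:far}. For part (ii), let $q_0$ be a fixed positive integer. Here $q_0=1$ will do; a larger value is needed in Section~\ref{sec:mixed}. Put
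\begin{equation}\label{eq:dq}
 d=\max\Big\{2,\Big\lfloor\frac s{12q_0n}\Big\rfloor\Big\},\qquad
 q=\Big\lfloor\frac n{6d}\Big\rfloor .
\end{equation}
For $n\ge12q_0$ we have $q\ge q_0$, $3qd\le n$, $3qd^2\le s/2$, and
$$
 qd\asymp n,\qquad qd^{3/2}\asymp\nu,\qquad \ln(eq)\asymp\Lambda .
$$
In the notation of Lemma~\ref{lem:dense}, let $\widehat G=\left(\begin{smallmatrix}G&v\\u\rt&0\end{smallmatrix}\right)$. Then $\varphi=-\det\widehat G/\det G$, so $w(\varphi)\le\cd(G)+\cd(\widehat G)$. Let $R$ be the direct sum of $G$ and an independent copy of $\widehat G$. It satisfies $\cd(R)\succeq d^{3/2}$ and
$$
 \Prob\{\cd(R)\ge t\}\ge\tfrac12\Prob\{w(\varphi)\ge2t\}\ge c\min\{1,d^{3/2}/t\}.
$$
The matrix $R$ has order at most $3d$ and at most $3d^2$ random entries. Let $A$ be the padded direct sum of $q$ independent copies of $R$, and apply Lemma~\ref{lem:sum} to $X=\cd(R)/d^{3/2}$.
\end{proof}

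\section{Matrix Inversion}

For the inverse, the upper and lower tail bounds agree at every threshold.

\begin{theorem}\label{th:inv}
{\rm(i)} For all $S\in\PP(n,s)$ and $t>0$,
$$
 \Prob\{\cc^\dagger(A)\ge t\}\le C\,\frac{n^2\nu}t .
$$
{\rm(ii)} For $n\ge n_0$ there is $S\in\PP(n,s)$ such that, for all $t>0$,
$$
 \Prob\{\cc^\dagger(A)\ge t\}\ge c\min\Big\{1,\frac{n^2\nu}t\Big\}.
$$
\end{theorem}

\begin{corollary}\label{cor:inv}
$\displaystyle\max_{S\in\PP(n,s)}\E(\ln\cc^\dagger(A))=\tfrac52\ln n+\tfrac12\ln s+O(1)$.
\end{corollary}

We first construct the tree. Fix integers $d\ge1$ and $h\ge2$, and put $m=2^hd$. Define
$$
 f_{-1}=0,\qquad f_r=d(r+1)^2\ \ (0\le r<h),\qquad f_h=1,
$$
and $N_r=f_r+2f_{r-1}$ for $0\le r\le h$. The sequence $f_r$ grows fast enough that $\sum_{r\ge0}1/f_r\le C$, which will control the fluctuations. It grows slowly enough that a constant fraction of the entries will be next to the leaves.

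Take a complete binary tree with leaves at height $0$ and root $o$ at height $h$. A node of height $r$ owns $N_r$ columns if $h-r$ is even, and $N_r$ rows otherwise. Each edge joins a set of rows to a set of columns. Let $B$ be the matrix with a full standard Gaussian block for each edge and zeros elsewhere.

An edge between heights $r$ and $r+1$ contributes $f_r$ to the size of each of its endpoints, and the root has one further column. So $B$ has size $(N-1)\times N$ for some $N$. There are $2^{h-r}$ nodes of height $r$, and $N_r\le3d(r+1)^2$. Therefore $N\le Cm$, and $B$ has at most $Cmd$ random entries. We identify $\R^{N_h}$ with the vectors of $\R^N$ supported on the columns of the root.

\begin{lemma}\label{lem:tree}
Almost surely, the kernel of $B$ is spanned by one vector $\hat x$ whose root block $\hat x_o$ has norm $1$. Given $B$, let $p$ be standard Gaussian in $\hat x_o^\perp\subset\R^{N_h}$, and let $y$ be the solution of $B\rt y=p$. Then
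$$
 D:=\sum_{i,j}|y_iB_{ij}\hat x_j|\succeq m\sqrt d
 \qquad\text{and}\qquad \E\|y\|\le Cm .
$$
\end{lemma}

\begin{proof}
We write $\bar v$ for the parent of a node $v$, and $v',v''$ for its children. For $v\ne o$ of height $r$, let $G_v$ be the $N_{r+1}\times N_r$ block, of $B$ or of $B\rt$, on the edge from $v$ to $\bar v$.

\smallskip
{\em Step 1: independent coordinates.} Working from the leaves up, we attach to each node $v$ of height $r$ an orthogonal matrix $[P_v\ Q_v]$ of order $N_r$, in which $P_v$ has $f_r$ columns. For a leaf, $P_v=\Id$ and $Q_v$ is empty. For an internal node, form the $N_r\times2f_{r-1}$ matrix
$$
 K_v=[\,G_{v'}P_{v'}\ \ G_{v''}P_{v''}\,]=Q_vM_v ,
$$
factored as in Lemma~\ref{lem:polar}, and choose $P_v$ as a measurable function of $Q_v$. For internal $v\ne o$ put $J_v=G_vQ_v$.

The matrix $[P_v\ Q_v]$ depends only on the blocks below $v$. So, given the blocks at all lower heights, the matrices $G_v[P_v\ Q_v]$ at one height are independent and standard Gaussian. By induction all the $K_v$ and $J_v$ are independent and standard Gaussian. By Lemma~\ref{lem:polar}, all the $Q_v$, $M_v$ and $J_v$ are independent.

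\smallskip
{\em Step 2: the vectors $\hat x$ and $y$.} Let $g_o\sim N(0,\Id_{2f_{h-1}})$ be independent of $B$. Working from the root down, define $z_v=P_v\zeta_v$ by $\zeta_o=1$ and, for internal $v$,
\begin{equation}\label{eq:rec}
 \binom{\zeta_{v'}}{\zeta_{v''}}=M_v^{-1}g_v,
 \qquad\text{where }\ g_v=-J_v\rt z_{\bar v}\ \text{ if }v\ne o .
\end{equation}
Then $G_{v'}z_{v'}+G_{v''}z_{v''}=Q_vg_v$. For $v\ne o$, the vector $z_{\bar v}$ is orthogonal to the range of $K_{\bar v}$, so $P_v\rt G_v\rt z_{\bar v}=0$. Hence $G_v\rt z_{\bar v}$ is $0$ if $v$ is a leaf, and is $Q_vJ_v\rt z_{\bar v}=-Q_vg_v$ otherwise. Thus
\begin{equation}\label{eq:node}
 G_v\rt z_{\bar v}+G_{v'}z_{v'}+G_{v''}z_{v''}=0\qquad(v\ne o),
\end{equation}
the last two terms being absent at a leaf. Assemble the $z_v$ of the column nodes into $\hat x$ and those of the row nodes into $y$. We obtain $B\hat x=0$, $\|\hat x_o\|=1$ and $B\rt y=Q_og_o$. The vector $Q_og_o$ has the conditional law required of $p$.

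To see that the kernel is a line, let $(z_v)$, indexed by the column nodes, be any kernel vector. It satisfies~\eqref{eq:node} at each row node $v$. If $v$ is a leaf, or if $z_{v'},z_{v''}$ lie in the ranges of $P_{v'},P_{v''}$, then multiplying~\eqref{eq:node} by $P_v\rt$ gives $(G_vP_v)\rt z_{\bar v}=0$. By induction from the leaves, every block of the kernel vector lies in the range of the corresponding matrix $P$. Multiplying~\eqref{eq:node} by $Q_v\rt$ now gives~\eqref{eq:rec} at the row nodes. So the kernel vector is determined by the scalar $\zeta_o$. In particular $B$ has full row rank and $y$ is unique.

\smallskip
{\em Step 3: their distribution.} Let $v\ne o$ be internal, of height $r$. Condition on $g_o$ and on the matrices $Q,M,J$ of all proper ancestors of $v$. This fixes $z_{\bar v}$, and $g_v/\|z_{\bar v}\|$ is standard Gaussian and independent of $M_v$. By Lemma~\ref{lem:polar}, conditionally,
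\begin{equation}\label{eq:law}
 \frac{\zeta_{v'}}{\|z_{\bar v}\|}\ \text{ is distributed as }\
 \frac{N(0,\Id_{f_{r-1}})}{\chi_{f_r+1}},
\end{equation}
and likewise for $v''$. This also holds, without conditioning, for $v=o$ if we read $\|z_{\bar o}\|$ as $1$. For each $v\ne o$, the vector $\zeta_v$ is thus isotropic. It is independent of $P_v$, whose range is uniformly distributed. Hence $z_v$ is isotropic.

Fix a path from a leaf to the root. Let $\ell_r$ be the norm of $z_v$ at its node of height $r$, so that $\ell_h=1$, and put $\ell_{h+1}=1$. By~\eqref{eq:law}, for $1\le r\le h$ the ratio $\ell_{r-1}/\ell_{r+1}$ is independent of $\ell_{r+1}$ and distributed as $\chi_{f_{r-1}}/\chi_{f_r+1}$. The product of these $h$ ratios is $\ell_0\ell_1$. By~\eqref{eq:chi},
$$
 \E\ln(\ell_0\ell_1)=\lambda(d)-\lambda(2)-\sum_{r=1}^{h-1}\big(\lambda(f_r+1)-\lambda(f_r)\big)
 =\tfrac12\ln d+O(1).
$$
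Also $\Var(\ln\ell_{r-1})\le\Var(\ln\ell_{r+1})+2/f_{r-1}+2/f_r$, so $\ln\ell_0$ and $\ln\ell_1$ have bounded variance. Therefore, uniformly in $h$,
$$
 \ell_0\ell_1\approx\sqrt d .
$$
We have $N_0=d$ and $N_1=6d$. By isotropy, each term of $D$ that belongs to the edge at a leaf is $\approx\sqrt d/\sqrt{N_0N_1}$, that is, $\approx d^{-1/2}$. There are $6md$ such terms, and~\eqref{eq:amgm} gives $D\succeq m\sqrt d$.

Finally, let $R=\|M_o^{-1}g_o\|$. It is distributed as $\chi_{2f_{h-1}}/\chi_2$, so $\E R\le Ch\sqrt d$. The two children of the root have $\|z_v\|\le R$. For $1\le r<h$, the vector in~\eqref{eq:law} has mean square norm $f_{r-1}/(f_r-1)\le1$. Hence $\E(\|z_v\|^2\mid R)\le R^2$ at every row node, and
$\E\|y\|\le2^{(h+1)/2}\,\E R\le Cm$.
\end{proof}

Let $a,g$ be standard Gaussian in $\R^{N_h}\subset\R^N$ and let $\eta\sim N(0,1)$, all independent of each other and of $B$. We border $B$ to a square matrix and single out one entry of its inverse:
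$$
 H=\begin{pmatrix}B&0\\a\rt&0\\g\rt&\eta\end{pmatrix},\qquad
 \rho=(H^{-1})_{N+1,N}.
$$

\begin{proposition}\label{prop:core}
The matrix $H$ is almost surely invertible. There is an absolute constant $C_1$ such that, with probability at least $1/2$,
\begin{equation}\label{eq:core}
 \frac1{C_1}\le|\rho|\le C_1,\qquad
 w(\rho)\ge\frac{m\sqrt d}{C_1},\qquad
 \|e_{N+1}\rt H^{-1}\|\le C_1m .
\end{equation}
\end{proposition}

\begin{proof}
The variables $\alpha=a\rt\hat x$ and $\beta=g\rt\hat x$ are independent $N(0,1)$. Since $\alpha\eta\ne0$ almost surely, $H$ is invertible. Put $\sigma=(\alpha^2+\beta^2)^{1/2}$ and $p=(\beta a-\alpha g)/\sigma$. Given $B,\alpha,\beta$, the vector $p$ is standard Gaussian in $\hat x_o^\perp$. Let $y$ and $D$ be as in Lemma~\ref{lem:tree}. Multiplication by $H$ verifies that
$$
 \rho=-\frac\beta{\alpha\eta},\qquad
 H^{-1}e_N=\binom{\hat x/\alpha}{\rho},\qquad
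 e_{N+1}\rt H^{-1}=\Big(\frac\sigma{\alpha\eta}\,y\rt,\ \rho,\ \frac1\eta\Big).
$$
Thus $|\rho|\approx1$, and the entries of $B$ contribute $\sigma D/|\alpha\beta|\succeq m\sqrt d$ to $w(\rho)$. Also $\E\|y\|\le Cm$. By the inequalities of Chebyshev and Markov, each of the three conditions in~\eqref{eq:core} fails with probability at most $1/6$ when $C_1$ is large.
\end{proof}

We now give $\rho$ a total of $m^2$ opportunities to cancel. Let $\Delta,\tilde\Delta$ be diagonal of order $m$, let $u,\tilde u,v,\tilde v\in\R^m$, and let $\tilde\eta\in\R$, all with new independent $N(0,1)$ entries. Consider
\begin{equation}\label{eq:A}
 \begin{pmatrix}
 \Delta&0&0&0\\
 e_Nv\rt&H&0&0\\
 \tilde v\rt&0&\tilde\eta&0\\
 0&ue_{N+1}\rt&\tilde u&\tilde\Delta
 \end{pmatrix}.
\end{equation}
For an absolute constant $C_0\ge1$, this matrix has order at most $C_0m$ and at most $C_0md$ random entries. Given $n\ge4C_0$ and $s$, take
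$$
 d=\max\Big\{1,\Big\lfloor\frac s{4C_0n}\Big\rfloor\Big\},
$$
and let $h$ be the largest integer with $C_02^hd\le n$. Then $h\ge2$, $C_0md\le nd\le s/2$, and
\begin{equation}\label{eq:md}
 m\asymp n,\qquad m\sqrt d\asymp\nu .
\end{equation}
We denote by $S_*\in\PP(n,s)$ the padded pattern of~\eqref{eq:A}.

\begin{proof}[Proof of Theorem~\ref{th:inv}]
(i) We may assume $t\ge n^2\nu$. As in~\cite{CC}, Cramer's rule and~\eqref{eq:w} show that $\cc^\dagger(A)\ge t$ forces $w(f)\ge t/2$ for $f=\det A$ or for one of the $n^2$ minors $f$ of order $n-1$. By Proposition~\ref{prop:far}, each of these events has probability at most $C\nu/t$.

(ii) Take $S=S_*$. The lower left block of the inverse of~\eqref{eq:A} is
$$
 \tilde\Delta^{-1}\big(\rho\,uv\rt+\tilde u\tilde v\rt/\tilde\eta\big)\Delta^{-1}.
$$
Put $\theta=1/(\rho\tilde\eta)$, $X_k=\tilde u_k/u_k$ and $Y_\ell=\tilde v_\ell/v_\ell$. Differentiating with respect to the entries of $H$ only, we get
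\begin{equation}\label{eq:cancel}
 \cc^\dagger(A)\ge\frac{w(\rho)}{\min_{k,\ell}|1+\theta X_kY_\ell|}.
\end{equation}
With probability at least $c$, both~\eqref{eq:core} and $1\le|\tilde\eta|\le2$ hold. Fix such $H$ and $\tilde\eta$. Then $|\theta|\asymp1$, and the $X_k,Y_\ell$ are independent standard Cauchy variables.

Let $0<\eps\le1/2$. Since $\ln|Y_\ell|$ has a bounded density, $\Prob\{|1+zY_\ell|\le\eps\}\le C\eps$ for every real $z$. For $|z|\asymp1$ this probability is also at least $c\eps$. Let $Z$ count the pairs $(k,\ell)$ with $|1+\theta X_kY_\ell|\le\eps$. Then $\E Z\asymp m^2\eps$. Two distinct pairs are both counted with probability at most $C\eps^2$, as one sees by conditioning on their common variable if they have one. Hence
$$
 \Prob\{Z\ge1\}\ge\frac{(\E Z)^2}{\E Z^2}\ge\frac{c\,m^4\eps^2}{m^2\eps+m^4\eps^2}\ge c\min\{1,m^2\eps\}.
$$
Choose $\eps=\min\{1/2,\ m\sqrt d/(C_1t)\}$. By~\eqref{eq:core} and~\eqref{eq:cancel}, $Z\ge1$ implies $\cc^\dagger(A)\ge t$. The claim follows from~\eqref{eq:md}.
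\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:inv}]
The upper bound follows from~\eqref{eq:int}. For the lower bound we use independent blocks of decreasing sizes. Put
$$
 n_j=\lfloor n/2^j\rfloor,\qquad s_j=\min\{n_j^2,\ sn_j/n\}\qquad(j\ge1),
$$
and let $J\ge0$ be the number of $j\ge1$ with $n_j\ge n_0$. For $j\le J$ we have $2n_j\le s_j\le n_j^2$. Take the direct sum of the patterns given by Theorem~\ref{th:inv}(ii) for these $J$ pairs, and complete it to order $n$ by a diagonal block. Every block has at most $s/n$ positions per row on average, so the result is in $\PP(n,s)$.

For $j\le J$ we have $n_j\ge n/2^{j+1}$ and $s_j\ge s(n_j/n)^2$. So the $j$th block has $\cc^\dagger\ge16^{-j-1}n^2\nu$ with probability at least $c$, independently of the others. Let $\tau$ be the first $j$ for which this happens, and let $\tau=J+1$ if there is none. Then $\E\tau\le C$. Since $n^2\nu\le n^4\le16^{J+1}n_0^4$ and $\cc^\dagger(A)\ge1$, in all cases
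$$
 \cc^\dagger(A)\ge n_0^{-4}\,16^{-\tau-1}\,n^2\nu .
$$
Now take logarithms and expectations.
\end{proof}

\section{Linear Equations Solving}

The pattern $S_*$ is extremal for linear systems too.

\begin{theorem}\label{th:sys}
{\rm(i)} For all $S\in\PP(n,s)$ and $t>0$,
$$
 \Prob\{\cc(A,b)\ge t\}\le C\,\frac{n\nu}t .
$$
{\rm(ii)} For $n\ge n_0$, $S=S_*$ and all $t>0$,
$$
 \Prob\{\cc(A,b)\ge t\}\ge c\min\Big\{1,\frac{n\nu}t\Big\}.
$$
\end{theorem}

\begin{corollary}\label{cor:sys}
$\displaystyle\max_{S\in\PP(n,s)}\E(\ln\cc(A,b))=\tfrac32\ln n+\tfrac12\ln s+O(1)$.
\end{corollary}

The new difficulty is that $b$ acts on all rows of $H$, whereas $\rho$ describes the response to row $N$ only. The block $\Delta$ compensates by amplifying the input to that row.

Split $b$ and $x$ into blocks $b^{(1)},\dots,b^{(4)}$ and $x^{(1)},\dots,x^{(4)}$ as in~\eqref{eq:A}, ignoring the padding. Put
$$
 X=x^{(2)}_{N+1},\qquad \tilde X=x^{(3)},\qquad
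 \Omega=\sum_{i,j}\Big|H_{ij}\frac{\partial X}{\partial H_{ij}}\Big| .
$$
These variables are independent of $(u,\tilde u,b^{(4)})$.

\begin{lemma}\label{lem:amp}
With probability at least $c$,
$$
 |X|\le Cm,\qquad m\le|\tilde X|\le Cm,\qquad \Omega\ge c\,m^2\sqrt d .
$$
\end{lemma}

\begin{proof}
The vector $\xi=x^{(1)}$ has $m$ independent standard Cauchy coordinates. Each exceeds $m$ in absolute value with probability at least $1/(2m)$, so $\Prob\{\|\xi\|\ge m\}\ge1-e^{-1/2}$. On the other hand, for $z>0$,
$$
 \Prob\{\|\xi\|\ge zm\}\le m\,\E\min\{1,\xi_1^2/(zm)^2\}\le C/z .
$$
Thus $m\le\|\xi\|\le Cm$ with probability at least $1/4$. Given $\xi$, the variables
$$
 \beta_0=b^{(2)}_N-v\rt\xi\qquad\text{and}\qquad \tilde\eta\tilde X=b^{(3)}-\tilde v\rt\xi
$$
are independent $N(0,1+\|\xi\|^2)$, and independent of $\tilde\eta$. So $|\beta_0|$ and $|\tilde X|$ both lie in $[m,Cm]$ with probability at least $c$. Independently, $H$ satisfies~\eqref{eq:core} with probability at least $1/2$. Fix values for which all this holds.

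Let $b^\circ$ be $b^{(2)}$ with its $N$th coordinate replaced by $0$. It is independent of what has been fixed, and $x^{(2)}=H^{-1}(\beta_0e_N+b^\circ)$. Hence
$$
 X=\rho\beta_0+e_{N+1}\rt H^{-1}b^\circ,\qquad
 \Omega=\sum_{i,j}\big|(H^{-1})_{N+1,i}\,H_{ij}\,x^{(2)}_j\big| .
$$
By~\eqref{eq:core}, the event $|e_{N+1}\rt H^{-1}b^\circ|\le C_1m$ has probability at least $2/3$. It is invariant under $b^\circ\mapsto-b^\circ$. The function $\Omega$ is convex in $b^\circ$ and equals $|\beta_0\rho|\,w(\rho)$ at $b^\circ=0$, so it is at least this large at one of $\pm b^\circ$. With conditional probability at least $1/3$ we therefore have both $|X|\le Cm$ and $\Omega\ge m^2\sqrt d/C_1^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sys}]
(i) We may assume $t\ge n\nu$. By Cramer's rule and~\eqref{eq:w}, $\cc(A,b)\ge t$ forces $w(f)\ge t/2$ for one of the $n+1$ maximal minors $f$ of $[A\ b]$. Apply Proposition~\ref{prop:far}, noting that $\ln^2(en)\le Cn$.

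(ii) We have $x^{(4)}_k=(b^{(4)}_k-u_kX-\tilde u_k\tilde X)/\tilde\Delta_{kk}$, and $\tilde X$ does not depend on $H$. Thus
$$
 w(x^{(4)}_k)\ge\frac{|u_k|\,\Omega}{|b^{(4)}_k-u_kX-\tilde u_k\tilde X|}.
$$
Fix $X,\tilde X,\Omega$ as in Lemma~\ref{lem:amp}, and let $0<\eps\le1$. For $k\in[m]$ consider the event
$$
 1\le u_k\le2,\qquad |b^{(4)}_k|\le1,\qquad
 \Big|\tilde u_k-\frac{b^{(4)}_k-u_kX}{\tilde X}\Big|\le\eps .
$$
Under the first two conditions the fraction is bounded by $C$, so the event has probability at least $c\eps$. These $m$ events are independent, so one of them occurs with probability at least $c\min\{1,m\eps\}$. Each of them implies $\cc(A,b)\ge c_1m\sqrt d/\eps$, for an absolute constant $c_1>0$. Choose $\eps=\min\{1,c_1m\sqrt d/t\}$ and use~\eqref{eq:md}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sys}]
Repeat the proof of Corollary~\ref{cor:inv}, with Theorem~\ref{th:sys} in place of Theorem~\ref{th:inv} and $n\nu$ in place of $n^2\nu$.
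\end{proof}

\section{Mixed Condition Numbers}\label{sec:mixed}

When the error in the output is measured in norm, the number of components no longer matters.

\begin{theorem}\label{th:mixed}
Let $X$ be $\mm^\dagger(A)$, in the Frobenius norm, or $\mm(A,b)$, in the Euclidean norm.

{\rm(i)} For all $S\in\PP(n,s)$ and $t>0$, $\ \Prob\{X\ge t\}\le C\nu\Lambda/t$.

{\rm(ii)} For $n\ge n_0$ there is $S\in\PP(n,s)$ with $\E(\ln X)\ge\ln(\nu\Lambda)-C$.
\end{theorem}

\begin{corollary}\label{cor:mixed}
For both choices of $X$, $\ \displaystyle\max_{S\in\PP(n,s)}\E(\ln X)=\ln(\nu\Lambda)+O(1)$.\qed
\end{corollary}

For the lower bound we connect dense blocks in series, so that one entry of the inverse both depends on every block and is comparable to the norm. With $G,u,v,\varphi$ as in Lemma~\ref{lem:dense} and new independent $N(0,1)$ variables $\eta,\tilde\eta,l$, put
$$
 T=\begin{pmatrix}\eta&0&0\\v&G&0\\0&u\rt&\tilde\eta\end{pmatrix},\qquad
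 \vartheta=(T^{-1})_{d+2,1}=\frac\varphi{\eta\tilde\eta},\qquad
 \omega=\frac{\|T^{-1}\|}{|\vartheta|}\ge1 .
$$

\begin{lemma}\label{lem:stage}
There are absolute constants $0<\eps\le1/4$ and $0<\mu<1$ such that, for all $d\ge2$,
$$
 \E\,\omega^{2\eps}\le C,\qquad \E|\vartheta|^{-\eps}\le C,\qquad
 \E|l\vartheta|^{-\eps}\le\min\{\mu,\,Cd^{-\eps/2}\}.
$$
\end{lemma}

\begin{proof}
Inverting $T$ by blocks gives
$$
 \omega\le1+\frac{|\eta|+|\tilde\eta|+|\tilde\eta|\,\|G^{-1}v\|+|\eta|\,\|G\irt u\|+|\eta\tilde\eta|\,\|G^{-1}\|}{|\varphi|}.
$$
By~\eqref{eq:phi}, $\E|\varphi|^{-1/2}\le C$. The ratios $\|G^{-1}v\|/|\varphi|$ and $\|G\irt u\|/|\varphi|$ are distributed as $1/\chi_1$, and the first is independent of $(G,v)$. Given $G$, the ratio $\|G^{-1}v\|^2/\|G^{-1}\|^2$ is a convex combination of $\chi_1^2$ variables. By Jensen's inequality, $\E(\|G^{-1}\|/\|G^{-1}v\|)^{1/2}\le\E\chi_1^{-1/2}$. Together these facts give $\E\,\omega^{1/2}\le C$, which implies the first bound.

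By~\eqref{eq:phi} again, for $0\le\eps\le1/4$ we have $\E|\vartheta|^{-\eps}\le C$ and
$$
 \E|l\vartheta|^{-\eps}=\E\chi_d^{-\eps}\,(\E\chi_1^{-\eps})^2\,(\E\chi_1^{\eps})^3\le Cd^{-\eps/2}.
$$
The middle expression is nonincreasing in $d$. For $d=2$ it equals $1$ at $\eps=0$, where its derivative in $\eps$ is $\lambda(1)-\lambda(2)<0$. A small fixed $\eps$ therefore works.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mixed}]
(i) Both $\Gamma$ and $x$ have the form $F/\det A$, where the coordinates of $F$ are signed minors of $[A\ b]$. Apply~\eqref{eq:w} and Proposition~\ref{prop:vec}.

(ii) Take $d,q$ as in~\eqref{eq:dq}, with $q_0=\lceil2/\eps\rceil+1$. Let $A_0$ have independent copies $T_1,\dots,T_q$ of $T$ as diagonal blocks. For $2\le r\le q$, add one Gaussian entry $l_r$ in the first row of $T_r$ and the last column of $T_{r-1}$. The matrix $A_0$ has order at most $3qd$ and at most $3qd^2$ random entries. We pad it to $A=A_0\oplus\Delta$. The lower left entry of $A_0^{-1}$ is
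$$
 \gamma=\gamma_{k1}=\pm\vartheta_1l_2\vartheta_2\cdots l_q\vartheta_q,\qquad k=q(d+2).
$$
So $w(\gamma)\ge\sum_rw(\varphi_r)$, and Lemmas~\ref{lem:dense} and~\ref{lem:sum} give
\begin{equation}\label{eq:corner}
 \E(\ln w(\gamma))\ge\ln(\nu\Lambda)-C .
\end{equation}

For $r<r'$, block $(r',r)$ of $A_0^{-1}$ is the first column of $T_{r'}^{-1}$ times the last row of $T_r^{-1}$, multiplied by $\pm l_{r+1}\vartheta_{r+1}\cdots\vartheta_{r'-1}l_{r'}$. Its norm divided by $|\gamma|$ is therefore at most
$$
 \omega_r\,\omega_{r'}\prod_{j<r}|\vartheta_jl_{j+1}|^{-1}\prod_{j>r'}|l_j\vartheta_j|^{-1}.
$$
This bound also holds for $r=r'$. By independence and Lemma~\ref{lem:stage},
$$
 \E\big(\|A_0^{-1}\|/|\gamma|\big)^\eps\le C\sum_{r\le r'}\mu^{r-1}\mu^{q-r'}\le C .
$$
For the padding, bound $q_0-1$ of the factors $\E|l_j\vartheta_j|^{-\eps}$ by $Cd^{-\eps/2}$ and the rest by $\mu$. Since $\E\|\Delta^{-1}\|^\eps\le Cn$ and $n\asymp qd$, we get
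$$
 \E\big(\|\Delta^{-1}\|/|\gamma|\big)^\eps\le Cn\,d^{-1}\mu^{q-q_0}\le C .
$$
By Jensen's inequality, $\E\ln(\|\Gamma\|/|\gamma|)\le C$. In view of~\eqref{eq:corner}, the variable $Y=|\gamma|\,w(\gamma)/\|\Gamma\|$ satisfies $\E(\ln Y)\ge\ln(\nu\Lambda)-C$. By~\eqref{eq:w}, $\mm^\dagger(A)\ge Y$. This settles the case of the inverse.

For linear systems put $\alpha_j=\sum_i|\gamma_{ki}a_{ij}|$. Then $\sum_j\alpha_j|\gamma_{j1}|=|\gamma|\,w(\gamma)$ and, by~\eqref{eq:w}, $\mm(A,b)\ge\sum_j\alpha_j|x_j|/\|x\|$. Given $A$, each $x_j$ is a centered Gaussian with standard deviation at least $|\gamma_{j1}|$, and $\E(\|x\|^2\mid A)=\|\Gamma\|^2$. Concavity of the logarithm gives
$$
 \E\Big(\ln\sum_j\alpha_j|x_j|\ \Big|\ A\Big)\ge\ln\big(|\gamma|\,w(\gamma)\big)+\lambda(1),\qquad
 \E(\ln\|x\|\mid A)\le\ln\|\Gamma\| .
$$
Hence $\E(\ln\mm(A,b))\ge\E(\ln Y)+\lambda(1)$.
\end{proof}

\section{Additional Remarks}

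\noindent{\bf(1)\quad}
For a full lower triangular Gaussian matrix $L_n$, our upper bounds give
$$
 \E(\ln\cc^\dagger(L_n))\le\tfrac72\ln n+C,\qquad
 \E(\ln\cc(L_n,b))\le\tfrac52\ln n+C,
$$
and $\frac32\ln n+C$ for both mixed condition numbers. The coefficients obtained from~\cite{CC} are $6$ for inversion and $5$ for linear systems. Our lower bounds use other patterns, and we do not claim that these estimates are sharp for $L_n$. Theorem~\ref{th:inv} shows that any further gain in order must use more about the pattern than its number of positions.

\medskip\noindent{\bf(2)\quad}
Some hypothesis like $s\ge2n$ is needed. An admissible pattern with $n$ positions is that of a permutation matrix, and then $\cc^\dagger(A)=1$. By Corollary~\ref{cor:inv}, allowing $n$ more positions raises the largest value of $\E(\ln\cc^\dagger(A))$ from $0$ to $3\ln n+O(1)$. Allowing all the remaining ones adds only $\frac12\ln n+O(1)$.

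\medskip\noindent{\bf(3)\quad}
For $s=2n$, every row and column of $H$ has $O(\ln^2n)$ random entries. The same is true of $S_*$, except for two rows and two columns with of the order of $n$ entries each. We do not know whether the orders $n^3$ for $\cc^\dagger(A)$ and $n^2$ for $\cc(A,b)$ can be reached with a bounded number of entries in every row and column.

\end{document}
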